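# A SHARP ABELIAN THEOREM FOR THE COST DISTRIBUTION IN CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

The paper treats finite unichain controlled Markov chains in which the average cost optimality equation singles out one stationary control, this control has positive asymptotic variance, and some other stationary control has larger average cost. In every such chain a control can give the total cost of $N$ steps its optimal normal limit law and fail to do so for the discounted cost as the discount rate vanishes. The limit law carries over if the Kolmogorov distance for the total cost is $o(1/\log^*N)$, whereas $O(1/\log^*N)$ does not suffice. The exact worst-case order of the error is found also for power rates.

## 1. INTRODUCTION

Laušmanová [6] studied finite unichain controlled Markov chains with a unique average cost optimal control. She showed that, as the discount factor $\beta$ tends to 1, no control makes the normalized discounted cost stochastically smaller than the normal law produced by the optimal one. She also gave a sufficient condition for attaining this law. Her results parallel those on the total cost (see [7], [8]) and are motivated by the Abelian relation between the two criteria. We determine how far that relation holds for probability distributions.

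Write $H=1/(1-\beta)$. Let $\theta$ and $\Delta$ be the average cost and the asymptotic variance of the optimal control, and let $u_\alpha$ be the normal $\alpha$-quantile. Suppose that under some control, for every $\alpha$, the security $\theta N+u_\alpha\sqrt{\Delta N}$ covers the cost of $N$ steps with probability tending to $\alpha$. One expects the security $\theta H+u_\alpha\sqrt{\Delta H/2}$ of [6] to do the same for the discounted cost. In fact the probability that it suffices can tend to zero along a sequence of discount factors.

Let $a_N$ and $d_\beta$ be the Kolmogorov distances of the normalized total and discounted cost from the normal law. Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to obtain a number not exceeding 1. Under Assumptions 1–3 below, every control satisfies

$$\limsup_{\beta\to1}d_\beta\le\limsup_{N\to\infty}\,a_N\log^*N,$$

and equality occurs with any prescribed value in $[0,1]$. A single control with $a_N=O(1/\log^*N)$ has as limit points all the distributions permitted by the inequality of [6] (Proposition 8).

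Under the same assumptions, a rate $a_N=O(N^{-\gamma})$ with $0<\gamma\le\frac12$ gives $d_\beta=O(H^{-\gamma}(\log H)^{1-2\gamma})$. Thus the Berry–Esseen rate is preserved, and for $\gamma<\frac12$ the logarithmic factor cannot be reduced (Proposition 9). Both results rest on two-sided estimates for fixed $\beta$ (Proposition 7). We also show that the sufficient condition of [6] is necessary, and that $d_\beta\to0$ always implies $a_N\to0$ (Proposition 6). Here, therefore, it is the Abelian implication that needs a side condition, and not the Tauberian one.

Gerber [4] proved the discounted central limit theorem with a Berry–Esseen bound for independent, identically distributed summands. Whitt [10] derived limit theorems for discounted sums from limit theorems for the whole path of the partial sums, and Blanchet and Glynn [2] obtained expansions for small discount rates. Our hypothesis concerns only the one-dimensional distributions of the total cost under an arbitrary history-dependent control. It is known that averaging can destroy convergence in probability. The closest example known to us, for Cesàro means, is due to Bibaut, Luedtke and van der Laan [1]. The martingale decompositions below come from [7], [6], and the Taylor expansions follow Lindeberg's method (see [3] for martingales).

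## 2. PROBLEM FORMULATION

The state space $I$ and the sets $Z(i)$ of control parameter values are finite. If $z\in Z(i)$ is applied in state $i$, the chain moves to $k$ with probability $p(i,k,z)$ at cost $c(i,k,z)$. A control is a sequence $Z_n=\mathbf z_n(X_0,\dots,X_n)$, where $X_n$ is the state at time $n$. It is stationary if $Z_n$ is a fixed function of $X_n$. The initial state is arbitrary, and $\mathscr F_n$ is generated by $X_0,\dots,X_n$. We compare

$$S_N=\sum_{n<N}c(X_n,X_{n+1},Z_n)\qquad\text{and}\qquad C_\beta=\sum_{n=0}^\infty\beta^nc(X_n,X_{n+1},Z_n).$$

**Assumption 1.** Under every stationary control the chain has a single recurrent class.

Let $\theta$ be the least average cost of a stationary control. There are constants $w_i$ (see [5]) such that

$$\varphi(i,z)=\sum_kp(i,k,z)\,(c(i,k,z)+w_k)-w_i-\theta$$

satisfies $\min_z\varphi(i,z)=0$ for all $i$.

**Assumption 2.** For each $i$ this minimum is attained at exactly one point $\mathbf z(i)$.

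Let $c_2(i,z)$ be the variance of $c(i,k,z)+w_k$ when $k$ has the distribution $p(i,\cdot,z)$. By Assumption 1 there are constants $\Delta$, $v_i$ such that

$$\psi(i,z)=c_2(i,z)+\sum_kp(i,k,z)\,v_k-v_i-\Delta$$

vanishes for $z=\mathbf z(i)$. The number $\Delta$ is the asymptotic variance of the cost under the stationary control $\mathbf z$.

**Assumption 3.** $\Delta>0$, and some stationary control $\mathbf z'$ has average cost $\theta+\kappa$ with $\kappa>0$.

Assumptions 1 and 2 are those of [6]. The control $\mathbf z'$ is needed only for the lower bounds. It exists, for instance, if all stationary controls give irreducible chains and some $Z(i)$ has more than one element. The three assumptions are in force throughout.

With $\Phi$ the standard normal distribution function and $H=1/(1-\beta)\ge2$, set

$$a_N=\sup_y\Big|\mathsf P\Big[\frac{S_N-\theta N}{\sqrt{\Delta N}}\le y\Big]-\Phi(y)\Big|,$$

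$$F_\beta(y)=\mathsf P\Big[\frac{C_\beta-\theta H}{\sqrt{\Delta H/2}}\le y\Big],\qquad d_\beta=\sup_y|F_\beta(y)-\Phi(y)|.$$

Propositions 2 and 3 of [6] state that under any control

$$\limsup_{\beta\to1}F_\beta(y)\le\Phi(y)\quad\text{for all }y,\tag{1}$$

and that $d_\beta\to0$ provided

$$H^{-1/2}\sum_{n=0}^\infty\beta^n\varphi(X_n,Z_n)\to0\quad\text{in probability as }\beta\to1.\tag{2}$$

## 3. AUXILIARY MARTINGALE ESTIMATES

Rescale the cost so that $\Delta=1$. The letter $K$ denotes positive constants depending only on the model and on the exponent $\gamma$ introduced later. They are uniform in the control and the initial state. By $\xi$ we denote a standard normal variable independent of the chain.

Put

$$\varphi_n=\varphi(X_n,Z_n),\quad D_n=c(X_n,X_{n+1},Z_n)+w_{X_{n+1}}-w_{X_n}-\theta,\quad Y_n=D_n-\varphi_n .$$

The $Y_n$ are martingale differences, and $|Y_n|+\varphi_n\le B$ for a constant $B\ge1$. Define

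$$M_N=\sum_{n<N}Y_n,\qquad L_N=\sum_{n<N}\varphi_n,\qquad U_N=M_N+L_N,$$

$$V_N=\sum_{n<N}\beta^nD_n,\qquad V=V_\infty,\qquad R_N=\sum_{n\ge N}\beta^n\varphi_n,\qquad \sigma^2=\frac1{1-\beta^2}.$$

We call $L_N$ the loss.

Summation by parts gives $|S_N-\theta N-U_N|\le K$ and $|C_\beta-\theta H-V|\le K$. Also $H/2\le\sigma^2\le H$ and $\sigma^2=H/2+O(1)$. Hence the Kolmogorov distances of $U_N/\sqrt N$ and $V/\sigma$ from $\Phi$ differ from $a_N$ and $d_\beta$ by at most $K/\sqrt N$ and $K/\sqrt H$, respectively. This will be used without comment.

Assumption 2 gives $|\psi|\le K\varphi$. Therefore

$$\mathsf E(D_n\mid\mathscr F_n)=\varphi_n,\qquad \mathsf E(D_n^2\mid\mathscr F_n)=1+\mathsf E(v_{X_n}-v_{X_{n+1}}\mid\mathscr F_n)+O(\varphi_n),\tag{3}$$

and the second relation holds also for $Y_n^2$.

**Proposition 1.** Let $g_n$ be a $C^3$ function of one variable determined by $X_0,\dots,X_n$, and let $\tau$ be a bounded stopping time. Put
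$$r_n=\varphi_n|g_n''(0)|+|g_{n+1}''(0)-g_n''(0)|+\sup_{|u|\le B}|g_n'''(u)|.$$
Then

$$\Big|\mathsf E\sum_{n<\tau}\big[g_n(D_n)-g_n(0)-\varphi_ng_n'(0)-\tfrac12g_n''(0)\big]\Big|\le K\,\mathsf E\Big[|g_0''(0)|+|g_\tau''(0)|+\sum_{n<\tau}r_n\Big].$$

**Proof.** Condition the $n$-th term on $\mathscr F_n$ and use Taylor's formula with (3). Apart from errors covered by $r_n$, there remains half the expectation of

$$\sum_{n<\tau}g_n''(0)(v_{X_n}-v_{X_{n+1}})=g_0''(0)v_{X_0}-g_\tau''(0)v_{X_\tau}+\sum_{n<\tau}\big(g_{n+1}''(0)-g_n''(0)\big)v_{X_{n+1}}.\qquad\square$$

The next proposition bounds the loss in terms of $a_N$.

**Proposition 2.** Let $1\le m\le N$. Let $\tau$ be the least $n$ such that $n=m$, or $|M_n|>\sqrt N$, or $L_n>\sqrt N$. Then

$$\mathsf EL_\tau\le K(1+\sqrt N\,a_N),\qquad \mathsf P[\tau<m]\le2e^{-N/(2B^2m)}+K(a_N+N^{-1/2}).\tag{4}$$

Moreover, for $x>0$,

$$\mathsf P[L_N\ge x\sqrt N]\le a_N+KN^{-1/2}+Kx^{-2}.\tag{5}$$

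**Proof.** Let $G(x)=1/(1+e^{-x})$ and $f(s,x)=\mathsf EG(x+\sqrt s\,\xi)$ for $0\le s\le1$. The function $f$ has bounded derivatives of each order, and $f_s=\frac12f_{xx}$. Since $|G''|\le G'$ and $G'(x)\ge e^{-|x|}/4$, we have $|f_{xx}|\le f_x$ and $f_x\ge e^{-|x|}/K$.

Take $g_n(u)=f(1-n/N,(U_n+u)/\sqrt N)$ for $n\le N$. Then

$$g_{n+1}(0)=g_n(D_n)-\tfrac12g_n''(0)+O(N^{-3/2}),\qquad r_n\le N^{-1/2}\varphi_ng_n'(0)+KN^{-3/2}.$$

Proposition 1 with the stopping time $N$ yields

$$\mathsf EG(U_N/\sqrt N)-\mathsf EG(\xi)\ge(1-KN^{-1/2})\,\mathsf E\sum_{n<N}\varphi_ng_n'(0)-KN^{-1/2}.$$

The left side is at most $a_N+KN^{-1/2}$, because $G$ has total variation 1. Thus

$$\mathsf E\sum_{n<N}\varphi_ne^{-|U_n|/\sqrt N}\le K(1+\sqrt N\,a_N)$$

for large $N$, and hence for all $N$ after enlarging $K$. For $n<\tau$ we have $|U_n|\le2\sqrt N$, which gives the first part of (4). The second part follows from Azuma's maximal inequality for $M_n$ and Markov's inequality for $L_\tau$.

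Finally, $L_N\ge x\sqrt N$ implies $U_N>\frac12x\sqrt N$ or $M_N\le-\frac12x\sqrt N$. Chebyshev's inequality for $\xi$ and $M_N$ gives (5). $\square$

In the opposite direction, $d_\beta$ can be bounded in terms of the loss.

**Proposition 3.** Let $m\le H^{3/2}$, let $\tau\le m$ be a stopping time, and let $\delta>0$. Then

$$d_\beta\le\mathsf P[R_m>\delta\sqrt H]+\mathsf P[\tau<m]+K\Big(\frac{1+\mathsf EL_\tau}{\sqrt H}+\delta+\frac{\beta^{2m}}{\delta^2}\Big).\tag{6}$$

**Proof.** Fix $y$ and put $Q_n=(y-V_n/\sigma)/\beta^n$. Then $Q_0=y$ and $Q_{n+1}=(Q_n-D_n/\sigma)/\beta$. We use two pairs of functions:

$$G(x)=-2e^{-x^2/4},\ \ \omega(x)=1,\qquad\text{and}\qquad G(x)=\Phi(x),\ \ \omega(x)=e^{-x^2/4}.$$

Set $g_n(u)=G(Q_n-u/\sigma)$. The derivatives of $G$ are polynomials times $e^{-x^2/4}$ in the first case and times $e^{-x^2/2}$ in the second. Also $1/\beta=1+\frac12\sigma^{-2}+O(\sigma^{-4})$. In both cases Taylor's formula therefore gives

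$$G(Q_{n+1})=g_n(D_n)+\frac{Q_nG'(Q_n)}{2\sigma^2}+O(\sigma^{-3}\omega(Q_n)),\qquad r_n\le K\sigma^{-2}\varphi_n+K\sigma^{-3}\omega(Q_n).$$

Write $\mathcal AG(x)=\frac12(G''(x)+xG'(x))$. By Proposition 1,

$$\Big|\mathsf EG(Q_\tau)-G(y)-\sigma^{-2}\mathsf E\sum_{n<\tau}\mathcal AG(Q_n)\Big|\le K\Big(\sigma^{-2}+\sigma^{-1}\mathsf EL_\tau+\sigma^{-3}\mathsf E\sum_{n<\tau}\omega(Q_n)\Big).$$

For the first pair, $\mathcal AG(x)=\frac12(1+\frac12x^2)e^{-x^2/4}$. Since $\tau\le K\sigma^3$, we obtain

$$\sigma^{-2}\,\mathsf E\sum_{n<\tau}e^{-Q_n^2/4}\le K(1+\sigma^{-1}\mathsf EL_\tau).$$

Insert this in the estimate for the second pair, where $\mathcal A\Phi=0$. The result is

$$|\mathsf E\Phi(Q_m)-\Phi(y)|\le\mathsf P[\tau<m]+K(1+\mathsf EL_\tau)/\sigma .$$

Now $\mathsf E\Phi(Q_m)=\mathsf P[V_m/\sigma+\beta^m\xi\le y]$. The variable $V/\sigma$ differs from $V_m/\sigma+\beta^m\xi$ by $R_m/\sigma$ plus a centred variable of variance at most $K\beta^{2m}$. The difference exceeds $3\delta$ in absolute value with probability at most $\mathsf P[R_m>\delta\sqrt H]+K\beta^{2m}/\delta^2$. Since $\Phi$ is Lipschitz and $y$ is arbitrary, (6) follows. $\square$

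## 4. INTERRUPTIONS OF THE OPTIMAL CONTROL

Let $\mathsf P^0$ be the probability under $\mathbf z$. For this control and every initial state,

$$a_N\le K/\sqrt N,\qquad d_\beta\le K/\sqrt H.\tag{7}$$

The second bound is (6) with $\tau=m=\lfloor H^{3/2}\rfloor$ and $\delta=H^{-1/2}$. The first follows from Nagaev's theorem [9]: a normalized additive functional of a finite irreducible aperiodic chain with positive asymptotic variance has Kolmogorov distance $O(N^{-1/2})$ from $\Phi$. Apply it to consecutive groups of transitions, each one period long, after the entrance into the recurrent class. The entrance time has finite mean and contributes $O(N^{-1/2})$.

By (7), every trajectory of some fixed length has $\mathsf P^0$-probability at most $\frac12$. The Markov property then shows that

$$\text{every atom of }\mathscr F_N\text{ has }\mathsf P^0\text{-probability at most }Ke^{-N/K}.\tag{8}$$

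This lets us choose events of almost any prescribed probability without randomization.

Under $\mathbf z'$ the stationary mean of $\varphi_n$ is $\kappa$. By the Poisson equation, $L_\ell-\kappa\ell$ is a martingale with bounded differences plus a bounded term. Hence, for every initial state,

$$\mathsf E(L_\ell-\kappa\ell)^2\le K\ell\quad\text{under }\mathbf z'.\tag{9}$$

An *interruption* $(m,E,\ell)$, where $E\in\mathscr F_m$ and $\ell\ge1$, is the following control. On $E$ it uses $\mathbf z'$ from time $m$ for an $\mathscr F_m$-measurable number of steps not exceeding $\ell$. Otherwise it uses $\mathbf z$. Its effect on the total cost is

$$e_N=\sup_u\big|\mathsf P[E,\,U_N\le u]-\mathsf P^0[E,\,U_N\le u]\big|.$$

Clearly $e_N=0$ for $N\le m$. For $N>m$,

$$e_N\le\sup_u\mathsf P[E,\ |U_m-u|\le B(N-m)]\le\mathsf P(E).\tag{10}$$

If $k=N-m-\ell\ge1$, then also

$$e_N\le\sup_u\mathsf P[E,\ |U_m+\sqrt k\,\xi-u|\le B\ell]+\frac{K\,\mathsf P(E)}{\sqrt k}\le\frac{K\ell\,\mathsf P(E)}{\sqrt k}.\tag{11}$$

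Indeed, under both controls $|U_{m+\ell}-U_m|\le B\ell$, and (7) applies to $U_N-U_{m+\ell}$ given $\mathscr F_{m+\ell}$.

A control equal to $\mathbf z$ outside the time interval $[H,H^2]$ will be called a *block with horizon $H$*. We construct two kinds.

The idea of the first is that a loss of order $e^t\sqrt H$ at time $tH$ shifts $V/\sigma$ by a constant, but becomes negligible in $U_N/\sqrt N$ once $N\gg e^{2t}H$. Such losses can be placed on disjoint events, at values of $t$ forming a tower of exponentials. The discounted cost is affected by all of them, and each $U_N$ essentially by at most one.

**Proposition 4.** Let $H$ be large, $s=\log^*H$, $m_1=\lceil sH\rceil$ and $\zeta=V_{m_1}/\sigma$. Let $\eta$ be $\mathscr F_{m_1}$-measurable with $0\le\eta\le s$. There is a block with horizon $H$, equal to $\mathbf z$ before time $m_1$ and at all times on $\{\eta=0\}$, such that

$$a_N\le(1+o(1))\frac{\mathsf P[\eta>0]}{\log^*H}+\frac K{\sqrt H},\qquad N\ge H,\tag{12}$$

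$$\mathsf E\big[(V/\sigma-\zeta-\eta)^2\mid\mathscr F_{m_1}\big]\le o(1).\tag{13}$$

The terms $o(1)$ refer to $H\to\infty$. They are nonrandom and independent of $\eta$ and $N$.

**Proof.** Put $t_1=s$ and $t_{j+1}=e^{6t_j}$. Let $J$ be the last index with $t_J\le\frac14\log H$. From $12t_{j+1}\le e^{12t_j}$ and $12t_{J+1}>\log H$ we get $\log^*H\le J+1+\log^*(12s)$. Thus $J\ge(1-o(1))\log^*H$.

By (8), $\{\eta>0\}$ can be divided into events $E_1,\dots,E_J\in\mathscr F_{m_1}$, each of probability at most $q=\mathsf P[\eta>0]/J+Ke^{-H/K}$. Set

$$m_j=\lceil t_jH\rceil,\qquad \ell_j=\lceil e^{2t_j}\sqrt H\rceil\le H+1,\qquad \ell_j'=\lfloor\eta\sigma\beta^{-m_j}/\kappa\rfloor .$$

On $E_j$ use $\mathbf z'$ for $\ell_j'$ steps from time $m_j$. For large $H$ we have $\ell_j'\le Kse^{t_j}\sqrt H\le\ell_j$. The control is therefore a block composed of interruptions $(m_j,E_j,\ell_j)$ on disjoint events. By (7), $a_N$ is at most the sum of their effects plus $K/\sqrt N$.

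For $N\le m_1$ all the effects vanish. Otherwise let $j$ be the last index with $m_j<N$. Later interruptions have no effect, and the $j$-th has effect at most $q$. For $i<j$ we have $N\ge e^{6t_i}H\ge2(m_i+\ell_i)$, so by (11) the $i$-th has effect at most $Kq\ell_i/\sqrt N\le Kqe^{-t_i}$. The sum is at most $q(1+Ke^{-s})$, which proves (12).

Next,
$$V/\sigma-\zeta-\eta=\sigma^{-1}\sum_{n\ge m_1}\beta^nY_n+(R_{m_1}/\sigma-\eta).$$
The first term has conditional second moment at most $B^2e^{-2s}$. The second vanishes on $\{\eta=0\}$. On $E_j$, let $\Lambda$ be the loss incurred during the interruption. Then $\beta^{m_j+\ell_j'}\Lambda\le R_{m_1}\le\beta^{m_j}\Lambda$, whence

$$|R_{m_1}/\sigma-\eta|\le|\beta^{m_j}\Lambda/\sigma-\eta|+s\ell_j'/H .$$

By (9), the first term on the right has conditional second moment at most $K(\ell_j'+1)/H$. Since $\ell_j'\le KsH^{3/4}$, (13) follows. $\square$

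Taking $\eta=0$ in (13) and using (7), we see that $\zeta$ converges in distribution to $\xi$.

The second kind of block incurs a loss when $V_m$ is close to zero while $U_m$ is spread over an atypically wide range. The spread hides the loss in the distribution of the total cost.

**Proposition 5.** Let $0\le\gamma\le\frac12$. If $K_0$ is sufficiently large and

$$K_0/\sqrt H\le\rho\le1/K_0,\tag{14}$$

then there is a block with horizon $H$ such that

$$a_N\le\rho\,(H/N)^\gamma\quad\text{for all }N\ge H,\tag{15}$$

$$\mathsf P[V\le0]\le\tfrac12-K^{-1}\rho\,(\log(1/\rho))^{1-2\gamma}.\tag{16}$$

The constant $K$ does not depend on $K_0$.

**Proof.** Put $t=\lfloor\frac1{10}\log(1/\rho)\rfloor$ and $m=\lceil tH\rceil$. By (14), both $t$ and $H$ are large when $K_0$ is large. Also $t\le\log H$, so $\beta^m$ lies between $e^{-t}/K$ and $e^{-t}$.

We first show that the events

$$A_j=\{j\le U_m/\sqrt H<j+1,\ |V_m|\le\sigma\beta^m\},\qquad j=0,\dots,t-1,$$

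satisfy $\mathsf P^0(A_j)\ge\rho$. Choose a smooth $\chi$ with $0\le\chi\le1$ which vanishes outside $(j,j+1)\times(-\beta^m,\beta^m)$, equals 1 on the concentric rectangle of half the size, and has derivatives up to order three bounded by $Ke^{3t}$. With independent standard normal $\xi_i$ put

$$b_n=(H^{-1/2},\beta^n/\sigma),\qquad W_n=\sum_{n\le i<m}\xi_ib_i,\qquad f_n(x)=\mathsf E\chi(x+W_n).$$

Let $x_n=(U_n/\sqrt H,V_n/\sigma)$. Define $g_n(u)=f_{n+1}(x_n+ub_n)$ for $n<m$, and $g_m=g_{m-1}$. Then

$$f_{n+1}(x_{n+1})=g_n(D_n),\qquad f_n(x_n)=g_n(0)+\tfrac12g_n''(0)+O(e^{3t}H^{-3/2}).$$

Under $\mathsf P^0$ we have $\varphi_n=0$ and $r_n\le Ke^{3t}H^{-3/2}$. Since $H^{-1/2}\le\rho\le e^{-10t}$, Proposition 1 gives

$$|\mathsf E^0\chi(x_m)-\mathsf E\chi(W_0)|\le Kte^{3t}H^{-1/2}\le Kte^{-7t}.$$

The coordinates of the Gaussian vector $W_0$ have variances in $[t,t+1]$ and $[\frac12,1]$, and covariance in $[0,\sqrt2]$. Given a value of the second coordinate in $[-1,1]$, the first is normal with mean in $[-3,3]$ and variance in $[t-4,t+1]$. Its density on $[0,t]$ is then at least $e^{-t}/K$. Consequently $\mathsf E\chi(W_0)\ge e^{-2t}/K$, and $\mathsf P^0(A_j)\ge\rho$ for large $t$.

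Let $q=\varepsilon\rho t^{-2\gamma}$, where the constant $\varepsilon\le1$ will be fixed before $K_0$. By (8) there are $E_j\subset A_j$ in $\mathscr F_m$ with $q/2\le\mathsf P^0(E_j)\le q$. Put $E=\bigcup_jE_j$, so that $tq/2\le\mathsf P^0(E)\le tq$. On $E$ use $\mathbf z'$ from time $m$ for exactly
$$\ell=\lceil4(1+5B)\sqrt H/\kappa\rceil$$
steps.

By construction, $\mathsf P[E,\ |U_m-u|\le2B\ell]\le Kq$ for all $u$. Use (10) for $N\le m+2\ell$. For larger $N$ use the first inequality of (11) together with $t\le K\sqrt\ell$. This gives $e_N\le Kq$ for all $N$. For $N\ge t^2H$, the second inequality of (11) gives $e_N\le Ktq\sqrt{H/N}$. Hence

$$e_N\le Kq\min\{1,(t^2H/N)^{1/2}\}\le Kq\,(t^2H/N)^\gamma=K\varepsilon\rho\,(H/N)^\gamma .$$

Fix $\varepsilon$ so that $K\varepsilon\le\frac12$. Since $a_N\le e_N+K/\sqrt N$, (15) follows from (14) for large $K_0$.

Finally, write $V=V_m+\beta^mV'$ and condition on a history in $E$. Under $\mathsf P^0$, the event $V\le0$ has conditional probability at least $\Phi(-1)-K/\sqrt H\ge0.15$, by (7).

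Under the interruption, $V\le0$ requires $V'\le\sigma$. By (9), except with conditional probability $K/\ell$, the loss contributes to $V'$ at least $\beta^\ell\kappa\ell/2\ge(1+5B)\sigma$. The martingale part of $V'$ is at most $-5B\sigma$ with conditional probability at most $1/25$. Thus $V\le0$ has conditional probability at most $0.05$.

Outside $E$ the two controls coincide. Therefore

$$\mathsf P[V\le0]\le\tfrac12+K/\sqrt H-\varepsilon\rho t^{1-2\gamma}/20,$$

and (16) follows for large $K_0$. $\square$

Blocks can be joined into one control. Let a control equal $\mathbf z$ from time $n$ on, and let $H>n$. Follow it up to time $n$, and then start from $X_n$ a block with horizon $H$. This does not change $a_N$ for $N\le n+H$. For $N>n+H$, conditioning on $\mathscr F_n$ gives the first of the following bounds, and (7) applied after the end of the block gives the second:

$$a_N\le\bar a_{N-n}+K(n+1)/\sqrt N,\qquad a_N\le KH^2/\sqrt N.\tag{17}$$

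Here $\bar a_N$ is the distance for the block, maximized over initial states. Further,

$$V=V_n+\beta^nV',\qquad|V_n|\le Bn,\tag{18}$$

where $V'$ belongs to the block.

Repeating the step with horizons $H_1<H_2<\dots$ defines a single control, the *concatenation*. Each $a_N$ is determined at a finite stage. With $\beta_k=1-1/H_k$, we always take $H_{k+1}$ so large that $2BH_k\beta_k^{H_{k+1}}\le1$. The blocks after the $k$-th then alter $V$ at $\beta=\beta_k$ by at most 1.

## 5. STATEMENT OF RESULTS

In Propositions 6, 8 and 9 the control does not depend on $\beta$ or $N$.

**Proposition 6.** Under Assumptions 1–3 the following statements hold for every control.

(a) $d_\beta\to0$ if and only if (2) holds.

(b) If $d_\beta\to0$, then $a_N\to0$.

(c) If $a_N\to0$, then $L_N/\sqrt N\to0$ in probability, and
$$\lim_{x\to\infty}\frac1{\log x}\int_2^xd_{1-1/H}\,\frac{dH}H=0 .$$

**Proof.** (a) Sufficiency is proved in [6]. For necessity write $V/\sigma=\mu+R_0/\sigma$, where $\mathsf E\mu=0$ and $\mathsf E\mu^2\le B^2$. For $x>1$ let $\chi(u)=\max\{-x,\min\{u,x\}\}$. Then
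$$|\mathsf E\chi(V/\sigma)|\le2x(d_\beta+K/\sqrt H),\qquad|\mathsf E\chi(\mu)|\le B^2/x.$$
The difference $\chi(V/\sigma)-\chi(\mu)$ is nonnegative, and it is at least $\min\{1,R_0/\sigma\}$ when $|\mu|\le x-1$. Thus

$$\mathsf E\min\{1,R_0/\sigma\}\le2x(d_\beta+K/\sqrt H)+B^2/x+B^2/(x-1)^2 .$$

Let $\beta\to1$ and then $x\to\infty$.

(b) For $H=N$ we have $L_N\le4R_0$. So (a) gives $L_N/\sqrt N\to0$ in probability. By (3), $N^{-1}\sum_{n<N}\mathsf E(Y_n^2\mid\mathscr F_n)\to1$ in probability. The central limit theorem for bounded martingale differences now gives $a_N\to0$.

(c) The first assertion follows by applying the argument of (a) to $U_N=M_N+L_N$.

For the second, fix an integer $T\ge3$ and put $m=\lceil TH\rceil$, $\delta=3e^{-T/2}$. Let $\tau$ be the least $n$ with $n=m$ or $L_n>\delta\sqrt H$. Then $\mathsf EL_\tau\le\delta\sqrt H+B$ and $\mathsf P[\tau<m]\to0$.

Write $L(x)=L_{\lceil x\rceil}$. Call $H$ *bad* for a trajectory if $L((k+1)H)>e^{k/2}\sqrt H$ for some integer $k\ge T$. If $H$ is not bad, then $R_m\le\sum_{k\ge T}e^{-k/2}\sqrt H\le\delta\sqrt H$. By (6),

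$$d_\beta\le\mathsf P[H\text{ is bad}]+Ke^{-T/2}+o(1).\tag{19}$$

Let $H$ be bad, with a corresponding $k$. Then $k\le K\log H$, because $L_n\le Bn$. Moreover, $L(x)>\sqrt x$ for $(k+1)H\le x\le e^kH$. The random set $\mathcal B=\{u\ge0:L(e^u)>e^{u/2}\}$ therefore covers at least half of $[\log H,\log H+k]$.

By the Hardy–Littlewood maximal inequality, the set of points $\log H\le u$ with $H$ bad has Lebesgue measure at most $K|\mathcal B\cap[0,Ku]|$. The expectation of this is $o(u)$ by the first assertion. Average (19) with respect to $dH/H$ and let $T\to\infty$. $\square$

For a given $\beta$, let $\Omega_\gamma(H,\rho)$ be the supremum of $d_\beta$ over all controls satisfying (15). The sign $\asymp$ means that the ratio of the two sides lies between $1/K$ and $K$.

**Proposition 7.** Let Assumptions 1–3 hold and let $0\le\gamma\le\frac12$. There is a $K_0$ such that, throughout the range (14),

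$$\Omega_0(H,\rho)\asymp\min\{1,\ \rho\log^*H+\rho\log(1/\rho)\},$$

$$\Omega_\gamma(H,\rho)\asymp\rho\,(\log(1/\rho))^{1-2\gamma}\qquad\text{if }\gamma>0.$$

Moreover,

$$\Omega_0(H,\rho)\le\rho\log^*H+K\rho\log(1/\rho).\tag{20}$$

**Proof.** *Upper bounds.* Put $\lambda=\log(1/\rho)$. For large $K_0$ we have $4\le\lambda\le\frac12\log H$. Take $m=\lceil2\lambda H\rceil\le H^{3/2}$ and $N=\lceil4B^2\lambda m\rceil$, and let $\tau$ be as in Proposition 2. Since $\lambda^2H\le N\le K\lambda^2H$, relations (4), (14) and (15) give

$$\frac{1+\mathsf EL_\tau}{\sqrt H}+\mathsf P[\tau<m]\le K\rho\lambda^{1-2\gamma}.\tag{21}$$

To estimate $R_m$, put $t_0=2\lambda$, $t_{j+1}=e^{t_j/2}$ and $m_j=\lceil t_jH\rceil$. Let $J$ be the first index with $t_J\ge H$. Since $t_j\ge8$, we have $t_{j+1}/4\ge e^{t_j/4}$ and $t_{j+1}\ge2t_j$. Also $t_1=1/\rho$. Hence

$$J\le\log^*H,\qquad\sum_{j\ge1}1/t_j\le2\rho .$$

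Suppose that $L_{m_j}<t_j\sqrt H$ for $j=1,\dots,J$. Using $\beta^{m_{j-1}}\le t_j^{-2}$, we obtain

$$R_m\le\sum_{j=1}^J\beta^{m_{j-1}}L_{m_j}+BHe^{-H}\le2\rho\sqrt H+B\le(2+B)\rho\sqrt H .$$

With $\delta=(2+B)\rho$, inequality (5) therefore yields

$$\mathsf P[R_m>\delta\sqrt H]\le\sum_{j=1}^J\Big(a_{m_j}+\frac K{\sqrt{t_jH}}+\frac K{t_j}\Big)\le\rho\sum_{j=1}^Jt_j^{-\gamma}+K\rho .\tag{22}$$

The last sum is at most $\log^*H$ if $\gamma=0$, and at most $K$ if $\gamma>0$. Since $\beta^{2m}\le\rho^4$, substituting (21) and (22) in (6) proves (20) and the upper bounds.

*Lower bounds.* For large $K_0$, Proposition 5 gives $\Omega_\gamma\ge K^{-1}\rho\lambda^{1-2\gamma}$ for every $\gamma\in[0,\frac12]$. It remains to obtain the term with $\log^*H$ when $\gamma=0$.

Let $p=\min\{\frac1{10},\frac14\rho\log^*H\}$. In Proposition 4, the event $\{-2\le\zeta\le-1\}$ has probability greater than $\frac1{10}$ for large $H$. By (8) it contains some $E\in\mathscr F_{m_1}$ with $p/2\le\mathsf P(E)\le p$. Take $\eta=\log^*H$ on $E$ and $\eta=0$ elsewhere. For large $K_0$, (12) gives $a_N\le\rho$ for all $N\ge H$.

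By (13), on $E$ the conditional probability of $V\le0$ tends uniformly to 0 under this block. By (13) with $\eta=0$, it tends uniformly to 1 under $\mathbf z$. Outside $E$ the controls coincide. Hence, for large $K_0$,
$$d_\beta\ge p/4-K/\sqrt H\ge p/8.\qquad\square$$

**Proposition 8.** Let Assumptions 1–3 hold.

(a) Every control satisfies
$$\limsup_{\beta\to1}d_\beta\le\limsup_{N\to\infty}\,a_N\log^*N.\tag{23}$$

(b) For every $b\in[0,1]$ there is a control for which both sides of (23) equal $b$.

(c) There is a control with $\limsup a_N\log^*N=1$ that has the following property. For every nondecreasing right-continuous function $F$ with $0\le F\le\Phi$, there is a sequence of discount factors tending to 1 along which $F_\beta(y)\to F(y)$ at all continuity points of $F$. In particular, this holds for $F=0$.

**Proof.** (a) Let $b'$ be a finite number exceeding the right side of (23). For large $H$, conditions (14) and (15) hold with $\gamma=0$ and $\rho=b'/\log^*H$. By (20), $d_\beta\le b'+o(1)$.

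(b) Use Proposition 4 with $\eta=\log^*H$ on $\{\Phi(\zeta)\le b\}$ and $\eta=0$ elsewhere. As $H\to\infty$, we have $\mathsf P[\eta>0]\to b$. By (13), the distribution function of $V/\sigma$ tends pointwise to $\max\{\Phi-b,0\}$. Both statements hold for every initial state.

Append this block at a fixed time $n$, as described at the end of Section 4. By (18), the limit distribution is unchanged. For $n+H<N\le H^8$ we have $\log^*N\le\log^*H+1$, so (12) and (17) give $a_N\log^*N\le b+o(1)$. For $N>H^8$, (17) gives $a_N\le KN^{-1/4}$. Thus

$$\sup_{N>n+H}a_N\log^*N\le b+o(1),\qquad H\to\infty.\tag{24}$$

A concatenation with sufficiently fast growing horizons therefore has $\limsup a_N\log^*N\le b$ and $\liminf d_{\beta_k}\ge b$. By (a), both sides of (23) equal $b$.

(c) Regard $F$ as a probability distribution on $[-\infty,\infty]$, with the missing mass at $+\infty$. Weak convergence on this space is metrizable.

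Let $\mathcal H$ be the countable family of nonnegative continuous piecewise linear functions with compact support and finitely many vertices, all rational. For $h\in\mathcal H$ and large $H$, Proposition 4 applies with $\eta=h(\zeta)$. Then $V/\sigma$ converges in distribution to $\xi+h(\xi)$, and (24) holds with $b=1$.

Concatenate such blocks, using every $h\in\mathcal H$ infinitely often and letting the horizons grow sufficiently fast. Then $\limsup a_N\log^*N\le1$, and the law of each $\xi+h(\xi)$ is a limit point of $F_\beta$ as $\beta\to1$.

Given $F\le\Phi$, put $T(x)=\inf\{y:F(y)\ge\Phi(x)\}$, with $\inf\emptyset=\infty$. Then $T(x)\ge x$, and $T(\xi)$ has distribution $F$. The nonnegative measurable function $T(x)-x$ is a limit almost everywhere of a sequence from $\mathcal H$. The set of limit points is closed, so it contains $F$. Finally, the case $F=0$ together with (a) gives $\limsup a_N\log^*N=1$. $\square$

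By (1), every limit point of $F_\beta$ satisfies $F\le\Phi$. Proposition 8(c) shows that this restriction on limit points cannot be strengthened, even for controls whose total cost has the optimal limit law. Together with Proposition 6, it also shows that (2) cannot be replaced by the convergence of $L_N/\sqrt N$ to zero in probability. By Proposition 6(c), $\Phi$ is always among the limit points for such controls, so the passage to a sequence of discount factors is unavoidable.

**Proposition 9.** Let Assumptions 1–3 hold and let $0<\gamma\le\frac12$. If $a_N=O(N^{-\gamma})$, then

$$d_\beta=O\big(H^{-\gamma}(\log H)^{1-2\gamma}\big),\qquad\beta\to1.$$

If $\gamma<\frac12$, there is a control with $a_N=O(N^{-\gamma})$ and

$$\limsup_{\beta\to1}\frac{d_\beta}{H^{-\gamma}(\log H)^{1-2\gamma}}>0 .$$

**Proof.** The first assertion is Proposition 7 with $\rho$ a sufficiently large multiple of $H^{-\gamma}$.

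For the second, take the blocks of Proposition 5 with $\rho=H^{-\gamma}$, which satisfies (14) for large $H$. Append such a block at a fixed time $n$. Since $\gamma<\frac12$, relations (15) and (17) give $a_N\le2N^{-\gamma}$ for all $N>n+H$, once $H$ is large. A concatenation with fast growing horizons thus has $a_N=O(N^{-\gamma})$.

Let its $k$-th block be appended at time $n_k$. By (16), (18) and the bound on the influence of later blocks, at $\beta=\beta_k$ we have

$$\mathsf P[V\le-Bn_k-1]\le\tfrac12-K^{-1}H_k^{-\gamma}(\log H_k)^{1-2\gamma}.$$

Consequently,

$$d_{\beta_k}\ge K^{-1}H_k^{-\gamma}(\log H_k)^{1-2\gamma}-K(n_k+1)H_k^{-1/2}.$$

Since $H_k$ is chosen after $n_k$, the last term can be made less than half the first. $\square$
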